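\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,square]{natbib}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lev}{lev}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dev}{\widetilde{\mathbb{V}}}
\newcommand{\gopt}{\pi^{\mathsf{G}}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\mA}{{\bm{A}}}
\newcommand{\mB}{{\bm{B}}}
\newcommand{\mC}{{\bm{C}}}
\newcommand{\mG}{{\bm{G}}}
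\newcommand{\mH}{{\bm{H}}}
\newcommand{\mI}{{\bm{I}}}
\newcommand{\mJ}{{\bm{J}}}
\newcommand{\mM}{{\bm{M}}}
\newcommand{\mV}{{\bm{V}}}
\newcommand{\mW}{{\bm{W}}}
\newcommand{\mY}{{\bm{Y}}}
\newcommand{\mZ}{{\bm{Z}}}
\newcommand{\mLambda}{{\bm{\Lambda}}}

\title{Batch Linear Bandits and Distributional Optimal Design:\\ A Leave-One-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruan, Yang and Zhou showed that $\lceil\log\log T\rceil+1$ batches suffice for nearly minimax-optimal regret in $d$-dimensional linear contextual bandits with stochastic contexts. Most of their proof is spent on learning a \emph{distributional optimal design} from samples. We give a short proof of their theorem. Our policy substitutes the current context set into a stored list of samples and plays its share of a D-optimal design for that list. The analysis rests on a comparison of determinants, and the only non-elementary tool is the matrix Chernoff bound for independent summands. The proof also removes a $\sqrt{\log d}$ factor from the regret, reduces the sample complexity of the design from $\widetilde O(d^{16})$ to $\widetilde O(d^3)$, and weakens the requirement on the horizon from $\widetilde\Omega(d^{32})$ to $\widetilde\Omega(d^5)$.
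\end{abstract}

\section{Introduction}

A learner that seldom revises its policy can be deployed in parallel, but it has to plan its exploration before seeing the situations in which it will act. The main theorem of \citet{ruan} says that in linear bandits with stochastic contexts this costs almost nothing: $O(\log\log T)$ revisions are enough. For multi-armed bandits the corresponding statement has a short proof \citep{perchet,gao}. The known proofs for linear bandits are considerably longer, and each develops its own concentration machinery. This leads to the following question:
\begin{quote}
\emph{Is there a direct reason why a nearly optimal exploration policy can be learned from a few sampled contexts?}
\end{quote}
We give such a reason, and derive the full theorem from it.

\paragraph{Linear Contextual Bandits and Batch Learning.} In each of $T$ steps, the learner is shown a set of at most $K$ vectors in $\mathbb{R}^d$, drawn from an unknown distribution $\gD$. It picks one and receives a noisy linear reward. The steps are divided in advance into batches. One policy is used throughout a batch, so the learner can react neither to the rewards nor to the earlier context sets of that batch.

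\paragraph{Distributional Optimal Design.} For a single set of vectors, the theorem of \citet{kw} provides a sampling distribution under which the normalized prediction error of every vector is at most $\sqrt d$. The distributional version, introduced in \citep{ruan}, asks for a policy that achieves $O(\sqrt d)$ for the worst vector of a \emph{random} set, on average over the set. This average is called the \emph{deviation} of the policy. Applying the classical design to each set separately only guarantees deviation $d$.

\subsection{Our Contributions}

\begin{description}
\item[(C1)] (Informal statement of Theorem~\ref{thm:design}.) From $O(d^3\log(d/\delta))$ samples of any $\gD$, one can learn a policy whose deviation is at most $\sqrt{8d}$ with probability $1-\delta$. Theorem~5 of \citep{ruan} obtains $O(\sqrt{d\log d})$ from $\widetilde O(d^{16})$ samples.
\item[(C2)] (Informal statement of Theorem~\ref{thm:main}.) If $T\ge\Omega(d^5\log(dT/\delta))$, then $\lceil\log\log T\rceil+1$ batches on a static grid suffice for regret $O(\sqrt{dT\log(dKT/\delta)}\log\log T)$ with probability $1-\delta$. This implies the main theorem of \citep{ruan} (Theorem~6 there), in the same model and with the same number of batches.
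\end{description}
Both algorithms can be implemented in polynomial time (Section~\ref{sec:compute}).

\begin{table}[h]
\centering\small
\caption{Results with $\lceil\log\log T\rceil+1$ batches. The expected regret is shown as a multiple of $\sqrt{dT\log(dKT)}\log\log T$. The factor for \citep{zhang} is as tabulated in \citep{yu}.}
\label{tab:results}
\smallskip
\begin{tabular}{|l|l|l|p{5.6cm}|}
\hline
 & Regret factor & Horizon & Tools for learning the design\\
\hline
\citep{ruan} & $O(\sqrt{\log d})$ & $\widetilde\Omega(d^{32})\le T\le e^d$ & reward-free LinUCB, softmax policies, core pruning, covering arguments\\
\hline
\citep{zhang} & $O(\sqrt{\log T}\log(dT))$ & $T\ge d$ & reward-free LinUCB, clipped updates, a new matrix martingale inequality\\
\hline
(C2) & $O(1)$ & $T\ge\widetilde\Omega(d^5)$ & a determinant inequality, matrix Chernoff\\
\hline
\end{tabular}
\end{table}

\paragraph{Comparison of (C2) and \citep{zhang}.} The simplest earlier proof that we know is due to \citet{zhang}; see Table~\ref{tab:results}. It builds the design by running a reward-free LinUCB process on the samples, with scaled and clipped updates. Because this process is adaptive, relating its empirical information matrix to the true one takes a new concentration inequality for matrix martingales with random, growing upper bounds. Our proof has no sequential process, and it needs no elliptical potential, martingale, truncation or covering argument. The result of \citep{zhang} has advantages that we do not recover. It covers all $T\ge d$, it determines the optimal regret up to logarithmic factors for every number of batches, and its policy is cheaper to evaluate.

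\subsection{Additional Related Works}

The order $\log\log T$ is necessary already for multi-armed bandits \citep{gao}. \citet{han} attained it for Gaussian contexts. \citet{zanette} learn an exploration policy for one batch by reward-free LinUCB, using at least as many samples as the batch has steps. \citet{hanna} reduce stochastic contexts to a fixed action set indexed by a net of parameters. They obtain regret $\widetilde O(d\sqrt T)$, which is optimal only when $K$ is exponentially large. \citet{yu} obtain $\widetilde O(\sqrt{dT\log K})$ with $O(\log\log T)$ parameter updates, but their action rule adapts to the contexts seen within a batch, which the present model forbids.

Several of our ingredients are borrowed. The elimination framework, the deviation criterion, and the idea of mixing in the classical design (together with its use in Lemma~\ref{lem:kw}) come from \citep{ruan}. The grid is essentially that of \citep{perchet,gao}. Our joint designs are a case of marginally restricted D-optimal designs \citep{cook}. Leave-one-out arguments are classical in learning theory \citep{hlw}, and for sets containing a single vector, Lemma~\ref{lem:loo} is the leverage score argument of \citet{cohen}. Placing the real input at a random position among sampled ones is a device from mechanism design \citep{hkm}, and averaging policies built from different samples is in the spirit of bagging \citep{breiman}. What we believe to be new is the leave-one-out inequality for optimized designs and its combination with substitution.

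\section{Technical Overview}

\paragraph{From Regret to Design.} Under batch elimination, the regret of a batch is controlled by the widest confidence interval left by the previous batch. If that batch ran a policy for $n$ steps, this width is on average proportional to the deviation of the policy divided by $\sqrt n$. It is therefore enough to learn a policy with deviation $O(\sqrt d)$. The obstacle is that a small sample misrepresents rare directions, so a policy that is good on the sample may be bad on $\gD$.

\paragraph{An Identity in Place of a Generalization Bound.} Given a list of $s$ sampled sets, we choose one distribution on each so that the sum $\mV$ of their information matrices has the largest determinant. To act on a new set, we substitute it for a random member of the list and solve the same problem. Substitution does not change the law of the list. Hence the true information matrix of this policy has mean exactly $\E\mV/s$, and we never have to show that $\mV$ itself is close to anything.

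\paragraph{Leave-One-Out and Averaging.} Comparing the optimal determinants with and without one set shows that the worst vector of a fresh set has expected leverage at most $d/(s+1)$ against $\mV$. By Cauchy--Schwarz, this bounds the deviation computed from the \emph{mean} information matrix. Averaging over independent lists then attains this mean up to a constant factor.

\section{Preliminaries}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\norm{\vx}_{\mA}=\sqrt{\vx^\top\mA\vx}$. The semidefinite order is $\preccurlyeq$. A \emph{context set} $X$ is a nonempty set of at most $K$ vectors (arms) in the unit ball of $\mathbb{R}^d$, and $\triangle_X$ is the set of distributions on it. A \emph{policy} assigns an element of $\triangle_X$ to each $X$.

\paragraph{Linear Contextual Bandits.} The vector $\vtheta$, with $\norm{\vtheta}\le1$, and the distribution $\gD$ of context sets are unknown. At step $t\in[T]$ the learner commits to a policy $\chi_t$, sees an independent $X_t\sim\gD$, and plays $\vx_t\sim\chi_t(X_t)$. The reward is $r_t=\vtheta^\top\vx_t+\varepsilon_t$, where the noise is independent and satisfies $\E e^{a\varepsilon_t}\le e^{a^2/2}$ for all real $a$. The expected regret of one step of a policy $\chi$ is
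\[
\reg(\chi)=\E_{X\sim\gD}\ \E_{\vx\sim\chi(X)}\Big[\max_{\vy\in X}\vtheta^\top\vy-\vtheta^\top\vx\Big]\in[0,2],
\]
and the expected regret of the learner is $R^T=\E\sum_{t=1}^T\reg(\chi_t)$.

\paragraph{Batch Learning.} Before the game, $[T]$ is split into intervals called batches. The policy $\chi_t$ is constant on each batch and depends only on the data from earlier batches.

\paragraph{Concentration.} We use the following form of the matrix Chernoff bound. It is derived from the usual form in Appendix~\ref{app:chernoff}.

\begin{lem}\label{lem:chernoff}
Let $\mZ_1,\dots,\mZ_n$ be i.i.d.\ $d\times d$ matrices with $\bm 0\preccurlyeq\mZ_i\preccurlyeq\mB$, where $\mB$ is fixed and positive definite. For any integer $\rho\ge1$, with probability at least $1-de^{-\rho/8}$,
\[
\rho\mB+\sum_{i=1}^n\mZ_i\succcurlyeq\frac12\big(\rho\mB+n\E\mZ_1\big).
\]
\end{lem}

\section{Joint Designs and the G-Optimal Design}

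In this section and the next, we fix $\gD$ and a regularization parameter $\lambda>0$.

\begin{defn}[Information matrix and $\lambda$-deviation \citep{ruan}]
For $p\in\triangle_X$ and a policy $\pi$, let
\[
\mM(p)=\lambda\mI+\E_{\vx\sim p}\vx\vx^\top,\qquad
\mJ(\pi)=\E_{X\sim\gD}\mM(\pi(X)),\qquad
\dev^{(\lambda)}_{\gD}(\pi)=\E_{X\sim\gD}\max_{\vx\in X}\norm{\vx}_{\mJ(\pi)^{-1}}.
\]
\end{defn}

\begin{defn}[Joint design]
The \emph{joint design} of a list $S=(X_1,\dots,X_s)$ of context sets is the tuple $(p_1,\dots,p_s)\in\triangle_{X_1}\times\dots\times\triangle_{X_s}$ that maximizes $\det\sum_i\mM(p_i)$. Ties are broken by a fixed measurable rule, such as least Euclidean norm. We write $\mV(S)=\sum_i\mM(p_i)$.
\end{defn}

For a list with one member $X$, this is the classical (regularized) design, which we denote by $\gopt(X)$. Let $\mG=\mJ(\gopt)$. The next lemma is known \citep{kw,ruan}, and we include its proof.

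\begin{lem}\label{lem:kw}
Every policy $\pi$ satisfies $\mJ(\pi)\preccurlyeq d\,\mG$. Moreover, $\E_{X\sim\gD}\max_{\vx\in X}\norm{\vx}^2_{\mG^{-1}}\le d^2$.
\end{lem}

\begin{proof}
Let $\mA=\mM(\gopt(X))$ and $p\in\triangle_X$. On $\tau\in[0,1]$, the function $\ln\det((1-\tau)\mA+\tau\mM(p))$ is largest at $0$. Its derivative there, $\Tr(\mA^{-1}\mM(p))-d$, is therefore at most $0$, which implies $\mM(p)\preccurlyeq d\mA$. Taking $p=\pi(X)$ and averaging gives the first claim. Taking a point mass gives $\vx\vx^\top\preccurlyeq d\mA$, and so $\norm{\vx}^2_{\mG^{-1}}\le d\Tr(\mG^{-1}\mA)$, for all $\vx\in X$. The right-hand side has mean $d^2$.
\end{proof}

We now come to the key inequality. Define the \emph{leverage} of a set $X$ against a positive definite matrix $\mV$ by
\[
\lev(X,\mV)=\max_{\vx\in X}\ \vx^\top(\mV+\vx\vx^\top)^{-1}\vx .
\]

\begin{lem}[Leave-one-out]\label{lem:loo}
Let $s\ge1$. If $X\sim\gD$ and $S\sim\gD^s$ are independent, then
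\[
\E\lev(X,\mV(S))\le\frac{d}{s+1}.
\]
\end{lem}

\begin{proof}
Draw $X_0,\dots,X_s$ independently from $\gD$. Let $(p_0,\dots,p_s)$ be their joint design, and put $\mA_i=\mM(p_i)$ and $\mW=\sum_i\mA_i$. Let $\mV_i=\mV(S_{-i})$, where $S_{-i}$ is the list without $X_i$. For every $\vx\in X_i$,
\begin{equation}\label{eq:dets}
\det\mV_i\ge\det(\mW-\mA_i)\qquad\text{and}\qquad\det(\mV_i+\vx\vx^\top)\le\det\mW .
\end{equation}
The first inequality holds because deleting $p_i$ leaves a candidate design for $S_{-i}$. The second holds because the joint design of $S_{-i}$, together with the point mass at $\vx$, is a candidate for the whole list, with matrix $\mV_i+\lambda\mI+\vx\vx^\top$. By the matrix determinant lemma and \eqref{eq:dets},
\begin{equation}\label{eq:ratio}
1-\vx^\top(\mV_i+\vx\vx^\top)^{-1}\vx=\frac{\det\mV_i}{\det(\mV_i+\vx\vx^\top)}\ge\frac{\det(\mW-\mA_i)}{\det\mW}\ge1-\Tr(\mW^{-1}\mA_i).
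\end{equation}
The last step is $\prod_j(1-\mu_j)\ge1-\sum_j\mu_j$, applied to the eigenvalues $\mu_j\in[0,1]$ of $\mW^{-1/2}\mA_i\mW^{-1/2}$. Hence
\[
\sum_{i=0}^s\lev(X_i,\mV_i)\le\sum_{i=0}^s\Tr(\mW^{-1}\mA_i)=d .
\]
Each pair $(X_i,S_{-i})$ has the law of $(X,S)$, so taking expectations proves the lemma.
\end{proof}

\section{Learning the Distributional G-Optimal Design by Substitution}

\begin{defn}[Substitution policy]
For a list $S$ of $s$ context sets, the policy $\pi_S$ acts on $X$ as follows. It picks $i\in[s]$ uniformly at random, replaces the $i$-th member of a copy of $S$ by $X$, computes the joint design $(p_1,\dots,p_s)$ of that copy, and draws an arm from $p_i$.
\end{defn}

Suppose that $S\sim\gD^s$ and $X\sim\gD$ are independent. For each $i$, the modified list again has law $\gD^s$, so its matrix $\mM(p_i)$ has the same mean as the $i$-th summand of $\mV(S)$. Averaging over $i$ gives
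\begin{equation}\label{eq:unbiased}
\E_{S\sim\gD^s}\mJ(\pi_S)=\frac1s\E_{S\sim\gD^s}\mV(S).
\end{equation}
Algorithm~\ref{alg:design} averages independent substitution policies and mixes in $\gopt$.

\begin{algorithm}[h]
\caption{{\sc SubstitutionDesign}}\label{alg:design}
\KwIn{$\lambda>0$, an integer $\rho\ge1$, and $\rho d^3$ context sets}
Split the sets, in order, into $N=\rho d$ lists $S_1,\dots,S_N$ of length $s=d^2$\;
\KwRet{the mixture $\pi=\frac12\gopt+\frac1{2N}\sum_{j=1}^N\pi_{S_j}$}\;
\end{algorithm}

\begin{thm}\label{thm:design}
If the input sets are i.i.d.\ from $\gD$, then with probability at least $1-de^{-\rho/8}$, the policy returned by Algorithm~\ref{alg:design} satisfies $\dev^{(\lambda)}_{\gD}(\pi)\le\sqrt{8d}$.
\end{thm}

\begin{proof}
Let $\mV=\mV(S)$ with $S\sim\gD^s$, and define the deterministic matrix $\mH=\mG+\frac1s\E\mV$.

\medskip\noindent\textbf{Step I: Comparing the Information Matrix with $\mH$.}
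The matrices $\mJ(\pi_{S_j})$ are i.i.d. They have mean $\frac1s\E\mV$ by \eqref{eq:unbiased}, and they are at most $\mB=d\,\mG$ by Lemma~\ref{lem:kw}. Since $\rho\mB=N\mG$, Lemma~\ref{lem:chernoff} shows that with probability at least $1-de^{-\rho/8}$,
\begin{equation}\label{eq:step1}
\mJ(\pi)=\frac1{2N}\Big(N\mG+\sum_{j=1}^N\mJ(\pi_{S_j})\Big)\succcurlyeq\frac14\mH .
\end{equation}

\medskip\noindent\textbf{Step II: Bounding the Deviation under $\mH$.}
Draw $X\sim\gD$ independently of $S$. Let $\vx\in X$ attain $\varphi=\max_{\vy\in X}\norm{\vy}_{\mH^{-1}}$, and let $\vu=\mH^{-1}\vx/\varphi$, with $\vu=\bm0$ if $\varphi=0$. These are functions of $X$ alone, and they satisfy $\vu^\top\vx=\varphi$ and $\vu^\top\mH\vu\le1$. Cauchy--Schwarz with respect to $\mV+\vx\vx^\top$ gives
\[
\varphi=\vu^\top\vx\le\norm{\vx}_{(\mV+\vx\vx^\top)^{-1}}\norm{\vu}_{\mV+\vx\vx^\top}\le\sqrt{\lev(X,\mV)}\cdot\sqrt{\vu^\top\mV\vu+\varphi^2}.
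\]
Since $\vu$ is independent of $\mV$ and $\E\mV\preccurlyeq s\mH$, we have $\E[\vu^\top\mV\vu]\le s$. Since $\mH\succcurlyeq\mG$, Lemma~\ref{lem:kw} gives $\E[\varphi^2]\le d^2$. By Cauchy--Schwarz for expectations, Lemma~\ref{lem:loo}, and $s=d^2$,
\[
(\E\varphi)^2\le\frac{d}{s+1}\,(s+d^2)\le2d .
\]
Whenever \eqref{eq:step1} holds, it follows that $\dev^{(\lambda)}_{\gD}(\pi)\le2\E\varphi\le\sqrt{8d}$.
\end{proof}

\section{Putting Everything Together: the Batch Algorithm}

Algorithm~\ref{alg:main} is batch elimination, preceded by one batch that only collects context sets. For $T\ge4$ and $\delta\in(0,1/2]$, set
\[
L=\lceil\log\log T\rceil,\qquad\rho=\lceil8\ln(4dT/\delta)\rceil,\qquad\alpha=\sqrt\rho+\sqrt{2\ln(4KT^2/\delta)} .
\]
The batches are numbered $0,1,\dots,L$. Their lengths are $n_0=L\rho d^3$ and $n_k=\lceil2T^{1-2^{-k}}\rceil$ for $k\in[L]$, and play stops after step $T$. Since $T^{2^{-L}}\le2$, we have $n_L\ge T$, so the batches cover the horizon. From $T^{1-2^{-k}}\le n_k\le3T^{1-2^{-k}}$ we also get
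\begin{equation}\label{eq:grid}
n_1\le3\sqrt T\qquad\text{and}\qquad n_{k+1}/\sqrt{n_k}\le3\sqrt T\quad(1\le k<L).
\end{equation}
The algorithm maintains maps $\gA_k$ that send a context set to its surviving arms, starting from $\gA_0(X)=X$. No $\gA_k(X)$ is empty, because an arm with the largest estimated reward survives.

\begin{algorithm}[h]
\caption{Batch Elimination with {\sc SubstitutionDesign}}\label{alg:main}
In batch $0$, play uniformly random arms and discard the rewards. Split the context sets, in order, into pools $P_1,\dots,P_L$ of size $\rho d^3$\;
\For{$k\gets1,\dots,L$}{
Obtain $\pi_k$ from Algorithm~\ref{alg:design} with $\lambda=1/T$, $\rho$, and the sets $(\gA_{k-1}(X))_{X\in P_k}$\;
Throughout batch $k$, use the policy $\chi^{(k)}(X)=\pi_k(\gA_{k-1}(X))$\;
$\mLambda_k\gets\rho\mI+\sum_t\vx_t\vx_t^\top$ and $\hat\vtheta_k\gets\mLambda_k^{-1}\sum_tr_t\vx_t$, with sums over batch $k$\;
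Define $\omega_k(\vx)=\alpha\norm{\vx}_{\mLambda_k^{-1}}$\;
Define $\gA_k(X)=\{\vx\in\gA_{k-1}(X):\hat\vtheta_k^\top(\vy-\vx)\le\omega_k(\vx)+\omega_k(\vy)\text{ for all }\vy\in\gA_{k-1}(X)\}$\;
}
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} uses at most $\lceil\log\log T\rceil+1$ batches on a static grid. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\reg(\chi_t)\le L\big(48\alpha\sqrt{dT}+2\rho d^3\big).
\]
If $T\ge\Omega(d^5\log(dT/\delta))$, this bound is $O(\sqrt{dT\log(dKT/\delta)}\times\log\log T)$.
\end{thm}

Theorem~6 of \citep{ruan} assumes $\Omega(d^{32}\log^4d\,\log^2\delta^{-1})\le T\le e^d$, which implies our condition on $T$, and its bound is $O(\sqrt{dT\log d\,\log(dKT/\delta)}\times\log\log T)$. That paper formalizes ``expected regret with probability $1-\delta$'' as the expectation of the regret restricted to an event. Every such quantity is at most $R^T$. Running our algorithm with $\delta=1/T$ gives $R^T\le O(\sqrt{dT\log(dKT)}\times\log\log T)$ under the same assumptions, so this formulation is covered as well.

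\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, let all batches run to their full length. We count the regret of the first $T$ steps only.

\medskip\noindent\textbf{Step I: The Confidence Intervals Are Short.}
Fix $k\in[L]$, and condition on the pools $P_1,\dots,P_{k-1}$ and on batches $1,\dots,k-1$. This fixes the map $\gA_{k-1}$ and reveals nothing about $P_k$. Thus $\pi_k$ is learned from i.i.d.\ samples of the law $\gD_k$ of $\gA_{k-1}(X)$, where $X\sim\gD$. By Theorem~\ref{thm:design}, $\dev^{(1/T)}_{\gD_k}(\pi_k)\le\sqrt{8d}$ except with probability $de^{-\rho/8}$.

Now condition on $P_k$ as well. The arms of batch $k$ are then i.i.d., and $\vx_t\vx_t^\top\preccurlyeq\mI$. Apply Lemma~\ref{lem:chernoff} with $\mB=\mI$, and note that $\rho\ge3\ge n_k/T$. Except with probability $de^{-\rho/8}$, we get $\mLambda_k\succcurlyeq\frac{n_k}2\mJ(\pi_k)$, where $\mJ$ is taken over $\gD_k$ with $\lambda=1/T$. Since $2Lde^{-\rho/8}\le\delta/2$, with probability at least $1-\delta/2$,
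\begin{equation}\label{eq:width}
\E_{X\sim\gD}\ \max_{\vx\in\gA_{k-1}(X)}\omega_k(\vx)\le\alpha\sqrt{2/n_k}\cdot\sqrt{8d}=4\alpha\sqrt{d/n_k}\qquad\text{for all }k\in[L].
\end{equation}

\medskip\noindent\textbf{Step II: The Confidence Intervals Are Valid.}
Call a context set $X$ \emph{bad} if $|\vx^\top(\hat\vtheta_k-\vtheta)|>\omega_k(\vx)$ for some $\vx\in X$ and $k\in[L]$. Let $q$ be the probability, given the whole run, that a fresh $X\sim\gD$ is bad. The arms of a batch are chosen without reference to the noise of that batch. Conditioning on them, the standard regression bound (Lemma~\ref{lem:ridge}) shows that each fixed pair $(\vx,k)$ fails with probability at most $\delta/(2KT^2)$. Hence $\E q\le KL\cdot\delta/(2KT^2)\le\delta/(2T)$. By Markov's inequality, $q\le1/T$ with probability at least $1-\delta/2$.

\medskip\noindent\textbf{Step III: Summing the Regret.}
Assume \eqref{eq:width} and $q\le1/T$. If $X$ is not bad, a best arm $\vx^*$ of $X$ passes every elimination test. Each $\vx\in\gA_k(X)$ then satisfies
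\[
\vtheta^\top(\vx^*-\vx)\le\hat\vtheta_k^\top(\vx^*-\vx)+\omega_k(\vx^*)+\omega_k(\vx)\le2\omega_k(\vx^*)+2\omega_k(\vx)\le4\max_{\vy\in\gA_{k-1}(X)}\omega_k(\vy).
\]
Batch $k+1$ plays only arms of $\gA_k(X)$, so $\reg(\chi^{(k+1)})\le16\alpha\sqrt{d/n_k}+2/T$. Charging $2$ for each step of batches $0$ and $1$, and using \eqref{eq:grid},
\[
\sum_{t=1}^T\reg(\chi_t)\le2L\rho d^3+6\sqrt T+48(L-1)\alpha\sqrt{dT}+2\le L\big(48\alpha\sqrt{dT}+2\rho d^3\big).
\]
Finally, if $T\ge\Omega(\rho d^5)$, then $\rho d^3\le O(\sqrt{\rho dT})\le O(\alpha\sqrt{dT})$.
\end{proof}

\subsection{Computing the Designs}\label{sec:compute}

The proofs above are complete for exact joint designs. To obtain polynomial running time, we check that approximate ones suffice. A joint design maximizes the concave function $\ln\det\sum_i\mM(p_i)$ of at most $Kd^2$ variables. Let $\eta=1/(d^2+1)$. A deterministic interior-point method finds a design whose determinant is at least $1-\eta$ times the maximum in $\mathrm{poly}(d,K,\log(2+1/\lambda))$ arithmetic operations \citep{vbw}. Suppose that $\gopt$, $\pi_S$ and $\mV(S)$ are all defined by this solver.

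The identity \eqref{eq:unbiased} did not use optimality. In Lemma~\ref{lem:loo}, keep $\mW$ exact, as it appears only in the analysis. The first inequality of \eqref{eq:dets} loses a factor $1-\eta$, so \eqref{eq:ratio} loses at most $\eta$, and for $s=d^2$ the bound becomes $(d+1)/(s+1)$. In Lemma~\ref{lem:kw}, let $\mu$ be the largest eigenvalue of $\mA^{-1/2}\mM(p)\mA^{-1/2}$ and take $\tau=1/d$. Then
\[
2\ge\frac{\det((1-\tau)\mA+\tau\mM(p))}{\det\mA}\ge\Big(1-\frac1d\Big)^{d-1}\frac\mu d\ge\frac{\mu}{ed},
\]
so that lemma holds with $6d$ and $6d^2$ in place of $d$ and $d^2$. With $N=6\rho d$ lists, the proof of Theorem~\ref{thm:design} gives deviation at most $2\sqrt{7(d+1)}$. Only the constants in Theorem~\ref{thm:main} change.

\begin{thebibliography}{99}\small

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

\bibitem[Chu et~al.(2011)]{chu}
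W.~Chu, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

\bibitem[Cohen et~al.(2015)]{cohen}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[Cook and Thibodeau(1980)]{cook}
R.~D. Cook and L.~A. Thibodeau. Marginally restricted D-optimal designs. \emph{Journal of the American Statistical Association}, 75, 1980.

\bibitem[Gao et~al.(2019)]{gao}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.

\bibitem[Han et~al.(2020)]{han}
Y.~Han et~al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

\bibitem[Hanna et~al.(2023)]{hanna}
O.~A. Hanna, L.~F. Yang, and C.~Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. In \emph{COLT}, 2023. arXiv:2211.05632.

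\bibitem[Hartline et~al.(2011)]{hkm}
J.~D. Hartline, R.~Kleinberg, and A.~Malekian. Bayesian incentive compatibility via matchings. In \emph{SODA}, 2011.

\bibitem[Haussler et~al.(1994)]{hlw}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Perchet et~al.(2016)]{perchet}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Ruan et~al.(2021)]{ruan}
Y.~Ruan, J.~Yang, and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In \emph{STOC}, 2021. Theorem numbers refer to arXiv:2007.01980.

\bibitem[Tropp(2012)]{tropp}
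J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Vandenberghe et~al.(1998)]{vbw}
L.~Vandenberghe, S.~Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 19, 1998.

\bibitem[Yu and Oh(2026)]{yu}
S.~Yu and M.-h. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. In \emph{ICML}, 2026. arXiv:2606.00984.

\bibitem[Zanette et~al.(2021)]{zanette}
A.~Zanette, K.~Dong, J.~Lee, and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. In \emph{NeurIPS}, 2021. arXiv:2107.09912.

\bibitem[Zhang et~al.(2025)]{zhang}
Z.~Zhang, X.~Ji, and Y.~Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. In \emph{ICLR}, 2025. arXiv:2110.08057.

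\end{thebibliography}

\appendix

\section{Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

We use the following case of \citep[Theorem~1.1]{tropp}. If finitely many independent $d\times d$ matrices satisfy $\bm0\preccurlyeq\mY_i\preccurlyeq\mI/\rho$ and $\sum_i\E\mY_i=\mI$, then
\[
\Pr\Big[\lambda_{\min}\Big(\sum_i\mY_i\Big)\le\frac12\Big]\le d\,(2/e)^{\rho/2}\le de^{-\rho/8}.
\]
Extend $\mZ_1,\dots,\mZ_n$ by $\rho$ deterministic copies of $\mB$. The sum of all $n+\rho$ matrices has mean $\mC=\rho\mB+n\E\mZ_1$, and each of them is at most $\mB\preccurlyeq\mC/\rho$. The lemma follows by taking $\mY_i=\mC^{-1/2}\mZ_i\mC^{-1/2}$. \qed

\subsection{Confidence Intervals for Linear Regression}

The following bound is standard; see, e.g., \citep{chu}.

\begin{lem}\label{lem:ridge}
Fix vectors $\vx,\vx_1,\dots,\vx_n$, and let $r_t=\vtheta^\top\vx_t+\varepsilon_t$ as in the model. Let $\mLambda=\rho\mI+\sum_t\vx_t\vx_t^\top$ and $\hat\vtheta=\mLambda^{-1}\sum_tr_t\vx_t$. For every $\beta>0$,
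\[
\Pr\big[|\vx^\top(\hat\vtheta-\vtheta)|>(\sqrt\rho+\beta)\norm{\vx}_{\mLambda^{-1}}\big]\le2e^{-\beta^2/2}.
\]
\end{lem}

\begin{proof}
We have $\vx^\top(\hat\vtheta-\vtheta)=\sum_t(\vx^\top\mLambda^{-1}\vx_t)\varepsilon_t-\rho\,\vx^\top\mLambda^{-1}\vtheta$. The last term is at most $\rho\norm{\vx}_{\mLambda^{-1}}\norm{\vtheta}_{\mLambda^{-1}}\le\sqrt\rho\,\norm{\vx}_{\mLambda^{-1}}$ in absolute value. The sum is sub-Gaussian with variance proxy $\sum_t(\vx^\top\mLambda^{-1}\vx_t)^2\le\norm{\vx}^2_{\mLambda^{-1}}$, and the sub-Gaussian tail bound completes the proof.
\end{proof}

\end{document}
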